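# Global Optimization Using Sampling Control: Logarithmic Stepsizes, with a Sharp Exponent in Dimension Six and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sampling-controlled Kiefer-Wolfowitz algorithm, simulation noise is removed by increasing the sample size. At the borderline rate of increase, the remaining noise has the magnitude used in simulated annealing. We ask how large the stepsize may be if the algorithm is then to find a *global* minimum. The objective is any function with Lipschitz gradient on a $d$-dimensional torus. The dominant noise is isotropic Gaussian, other gradient errors are kept small, and the cooling constant exceeds the critical depth. We prove that stepsizes $(\log n)^{-p}$ give global convergence, at the rate of the annealing diffusion, whenever $p>\max\{1,(d-2)/4\}$. For $d\ge3$ and $p<(d-2)/4$, including a fixed stepsize, we construct an objective on which convergence fails. The critical exponent is therefore $(d-2)/4$ for all $d\ge6$. The main tool is a pointwise bound on the stationary bias of the unadjusted Langevin algorithm that involves no spectral gap. For $d\ge6$, the critical stepsize for approximating the Gibbs distribution at temperature $T$ is $T^{d/4+o(1)}$.

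## 1 Introduction

An optimization algorithm driven by simulation output needs some way of suppressing estimation noise. The Kiefer-Wolfowitz algorithm [8] shrinks its stepsize. Sampling control [4] keeps the stepsize and enlarges the sample. Simha [16] applied sampling control to divided differences. With difference parameter $c_n$ and sample size $L_n$, his condition for convergence is $L_nc_n^2/\log n\to\infty$. His analysis assumes that the deterministic iteration reaches the optimum from every starting point.

That assumption fails for an objective with several local minima, and there the noise may be useful. For Gaussian output of constant variance, the iteration with stepsize $a_n$ is a discretized Langevin diffusion at a temperature $T_n$ proportional to $a_n/(L_nc_n^2)$. The boundary case of Simha's condition is thus the annealing schedule $T_n\approx H/\log n$. Can sampling control alone then deliver a global optimum? If not, how much stepsize control must be added?

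The difficulty is that annealing takes a time exponential in $1/T$ to move between wells, and discretization errors could accumulate throughout that time. The convergence theorems known to us for general objectives use stepsizes that decay as a power of $n$, which is exponentially small in $1/T_n$ [5, 11, 19]. Likewise, the general bias bounds for the Langevin algorithm contain a log-Sobolev constant or an inverse spectral gap [13, 20]. These are typically exponential in $1/T$ for multimodal objectives.

We show that a power of $T$ suffices, and for $d\ge6$ we determine the power. Let $f$ have a Lipschitz gradient on the $d$-dimensional torus, with no condition on its critical points, and put $\bar d=\max\{d,6\}$.

- *Stationary bias* (Theorem 1). If $a\le T^{1+\gamma}$ for some $\gamma>0$, the log-ratio of the stationary density to the Gibbs density is everywhere at most $a/T+a^2T^{-\bar d/2}$ in absolute value, up to logarithmic factors.
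- *Global convergence* (Theorem 2). If $a_n\asymp(\log n)^{-p}$ with $p>(\bar d-2)/4$, and $H$ exceeds the critical depth of $f$, then $P[f(X^{(n)})>\min f+\delta]=n^{-\delta/H+o(1)}$ for $0<\delta<\max f-\min f$.
- *Lower bounds* (Theorems 3 and 4). For $d\ge3$, the stationary and Gibbs laws can be asymptotically singular when $a\asymp T^p$ with $p<d/4$. Annealing can fail when $p<(d-2)/4$.

Throughout, the dominant noise is isotropic Gaussian and the other gradient errors are of smaller order than $a^2\sqrt T$. Polylogarithmic sample sizes achieve this. The parameters are held constant between successive powers of two. Constants depend on $d$, and the upper and lower exponents do not match for $d\le5$.

Related work falls into several groups. Annealing diffusions are analyzed in [3, 7], and their stochastic approximation versions in [5, 10, 19]. That the observation noise of a gradient-free method can itself perform the annealing appears in [11, 15]. Large deviations theory treats a fixed stepsize when the dynamics has finitely many recurrent classes [9]. For finite Markov chains, a perturbation bound that depends on the number of states and not on the spectral gap is given in [12]; Theorem 1 is in that spirit. Our proofs use Talenti's level-set method [18], Bobkov's isoperimetric inequality [1], and the idea of postprocessing a numerical scheme [21]. The counterexamples combine Whitney's function [22] with a Brownian ratchet [14], here driven by discretization error alone.

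Section 2 gives background and Section 3 describes the algorithm. Section 4 proves the upper bounds, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Discretized Annealing: An Overview

The diffusion $dX=-\nabla f(X)\,dt+\sqrt{2T}\,dW$ has the Gibbs density $\pi_T\propto e^{-f/T}$ as its stationary density. Write $f^*=\min f$. Let $\hat f(x,y)$ be the infimum, over paths from $x$ to $y$, of the maximum of $f$ along the path. The *critical depth* is

$$H^*=\sup_{x,y}\,[\hat f(x,y)-f(x)-f(y)+f^*].$$

For smooth $f$, cooling as $T=H/\log t$ with $H>H^*$ makes $f(X_t)\to f^*$ in probability [7].

We study the iteration

$$X^{(n+1)}=X^{(n)}-a_n\left(\nabla f(X^{(n)})+\epsilon_n\right)+\sqrt{2a_nT_n}\,\zeta_n, \tag{1}$$

where $\zeta_n$ is standard normal and $\epsilon_n$ is a small error. With its parameters held constant, (1) is a Markov chain, which we call the *frozen chain*.

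The following picture explains the exponents, though it is not a proof. The torus contains $T^{-d/2}$ cells of side $\sqrt T$. Discretization can tilt the log-density by about $a^2$ across each cell, and in the worst case the tilts add up along a channel that visits almost every cell. Sampling requires the total $a^2T^{-d/2}$ to be $o(1)$. Optimization requires only that it be $o(1/T)$.

## 3 An Annealed Kiefer-Wolfowitz Algorithm

Let $\bar Z^L(x)$ be the mean of $L$ independent simulation outputs with expectation $f(x)$. The coordinatewise form of the iteration in [16], written for minimization, is

$$X_i^{(n+1)}=X_i^{(n)}-a_n\,\frac{\bar Z^{L_n}(X^{(n)}+c_ne_i)-\bar Z^{L_n}(X^{(n)})}{c_n},\qquad i=1,\dots,d, \tag{2}$$

with fresh samples in each of the $2d$ means. Take $a_n\asymp(\log n)^{-p}$ and $c_n\asymp(\log n)^{-2p-1}$. There are two ways to obtain (1).

- *Gaussian output of constant variance $\sigma^2$.* Then (2) is exactly (1), with $T_n=a_n\sigma^2/(L_nc_n^2)$ and $|\epsilon_n|=O(c_n)$. The schedule $T_n\sim H/\log n$ becomes
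$$\frac{L_nc_n^2}{a_n\log n}\to\frac{\sigma^2}{H}.$$
- *Uniformly sub-Gaussian output, whose law may depend on $x$.* Take $L_n\asymp(\log n)^{8p+4}$ and add the term $\sqrt{2a_nT_n}\,\zeta_n$ to (2). The sampling error is then part of $\epsilon_n$.

In both cases $\epsilon_n$ has scale $O((\log n)^{-2p-1})$, and $n$ iterations use $n^{1+o(1)}$ simulation runs.

## 4 Convergence

Our assumptions are as follows.

- *A1. Objective.* The function $f$ is defined on $\mathbb R^d/\mathbb Z^d$, and $\nabla f$ is $\Lambda$-Lipschitz.
- *A2. Errors.* Given the past, $\epsilon_n$ and $\zeta_n$ are independent and $\zeta_n$ is standard normal. The law of $\epsilon_n$ depends only on $X^{(n)}$ and the current parameters, and
$$E[\exp(|\epsilon_n|^2/\eta_n^2)\mid X^{(n)}]\le2.$$
- *A3. Schedule.* The parameters are constant on each *epoch* $2^j\le n<2^{j+1}$. For some $H>0$ and $p\ge0$,
$$T_n\log n\to H,\qquad a_n\asymp T_n^p,\qquad \eta_n=o(a_n^2\sqrt{T_n}).$$

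Sections 4.1–4.3 concern a frozen chain with $a\le T^{1+\gamma}$, $\eta\le a^2\sqrt T$ and $T$ small. There, $c$ and $C$ denote positive constants depending only on $d,\Lambda,\gamma$.

### 4.1 An exact equation for the stationary density

Rescale space by $R=\sqrt{\Lambda/T}$, and put

$$V(x)=f(x/R)/T,\qquad g=\nabla V,\qquad G=1+|g|,\qquad h=a\Lambda,\qquad \ell=\log(1/h).$$

On the torus of side $R$, the chain is

$$X'=X-h(g(X)+\epsilon)+\sqrt{2h}\,\zeta. \tag{3}$$

Here $g$ and $G$ are 1-Lipschitz, $G\le CR$, and $\epsilon$ is sub-Gaussian with scale $Ch^2$. Also $hR^2\ell^C\to0$ for every $C$.

Mollify $V$ at scale $h^2$ with a symmetric kernel, and absorb the change of gradient into $\epsilon$. This changes $V$ by $O(h^4)$. We may therefore suppose that $V$ is smooth and that each derivative of $g$ is bounded by a power of $1/h$. The stationary density $\rho$ is smooth and positive. We regard all functions as periodic on $\mathbb R^d$.

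Let $M_0$ be the Fourier multiplier with symbol $h|\xi|^2/(e^{h|\xi|^2}-1)$. Define $M_1$ and $M_2$ by

$$M_0=I+h\Delta M_1,\qquad M_1=\tfrac12I+h\Delta M_2.$$

Their kernels are radial and have the form $m_i(z)=h^{-d/2}\bar m_i(z/\sqrt h)$. The Fourier transform of $\bar m_0$ is holomorphic, with Gaussian decay, on $|\mathrm{Im}\,\xi|\le1$. Hence $|\partial^\alpha\bar m_0(z)|\le C_\alpha e^{-|z|}$. Integrating the radial equations $\Delta\bar m_1=\bar m_0-\delta_0$ and $\Delta\bar m_2=\bar m_1-\frac12\delta_0$ from infinity gives

$$|\bar m_i(z)|+|\nabla\bar m_i(z)|\le C|z|^{1-d}e^{-|z|/2},\qquad i=1,2.$$

Let $B_y=g(y)+\epsilon$ be the gradient estimate at $y$, and let $X$ have density $\rho$. The law of $X-hB_X$ is $\rho+h\nabla\cdot\mu$, where $\mu=E\int_0^1B_X\,\delta_{X-thB_X}\,dt$. Stationarity means that $\rho=e^{h\Delta}(\rho+h\nabla\cdot\mu)$. Comparing Fourier coefficients, we obtain

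$$\nabla\cdot(\nabla\rho+J)=0,\qquad J(x)=\int\!\!\int_0^1E[m_0(x-y+thB_y)B_y]\,dt\,\rho(y)\,dy. \tag{4}$$

We first show that $\rho$ varies slowly. Let

$$D=\sup_{|x-y|\le\sqrt h}|\log\rho(x)-\log\rho(y)|,$$

and suppose that $D\le1/4$. Then $\rho(y)\le C\rho(x)e^{|x-y|/(4\sqrt h)}$, and so $|J|\le CG\rho$. Thus (4) is an elliptic equation $\nabla\cdot(\nabla\rho+b_0\rho)=0$ with $|b_0|\le CG$. Apply the Harnack and Hölder estimates [6, Theorems 8.20 and 8.24] at scale $1/G(x)$. They give

$$\rho(y)\asymp\rho(x)\quad\text{for }|y-x|\le1/G(x),\qquad D\le C(\sqrt hR)^c<1/8. \tag{5}$$

Now replace $B_y$ by $tB_y$, for $0\le t\le1$. The transition densities are positive and depend uniformly continuously on $t$, so $D$ is continuous in $t$. It vanishes at $t=0$, and it never lies in $[1/8,1/4]$. Hence (5) holds at $t=1$.

From now on, $u=\mathcal O(\omega)$ means that $|u|\le C\ell^C\omega\rho$ pointwise. The operators $M_i$ and $\sqrt h\,\nabla M_i$ preserve bounds of the form $\mathcal O(G^m)$, as does $h^{|\alpha|/2}\partial^\alpha M_0$. Each derivative of $\rho$ or $J$ is bounded by $\rho$ times a power of $1/h$.

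Let $\mathcal N$ be the fundamental solution of the Laplacian, smoothly cut off at radius $c/G(x)$. Then $\Delta\mathcal N=\delta_0-\phi$, where $\phi$ is a smooth bump at that scale. Splitting the singular integral at radius $h^K$, for any fixed $K\ge1$, gives

$$|\nabla^2\mathcal N*u|\le C_K\left(\ell\sup|u|+h^K\sup|\nabla u|\right), \tag{6}$$

with suprema over the ball on which the kernel acts. Whenever we use (6), $|\nabla u|\le h^{-C}\rho$, so the last term is negligible for large $K$.

By (4), $\rho=\phi*\rho-\mathcal N*(\nabla\cdot J)$. Since $J=\mathcal O(G)$, (5) and (6) give $\nabla\rho=\mathcal O(G)$. The mean value theorem in (4) then gives $\nabla J=M_0\nabla(\rho g)+\mathcal O(G^2)=\mathcal O(G^2)$. Using (6) once more,

$$\nabla\rho=\mathcal O(G),\qquad\nabla^2\rho=\mathcal O(G^2). \tag{7}$$

### 4.2 Reduction to a diffusion

We next show that a small modification of $\rho$ is stationary for a diffusion whose drift is a gradient up to order $h^2$. The potential is

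$$U=V+\tfrac h4|g|^2.$$

The usual expansion is unavailable, because we have no useful bound on the third derivatives of $V$.

Repeated indices are summed. For vector fields, write $F\equiv F'$ if $F-F'$ is a sum of a divergence-free field, a field $\mathcal O(h^2G^5)$, and first derivatives of fields $\mathcal O(h^2G^4)$. The product rule gives the following rule:

(∗) If $u=\mathcal O(hG^2)$ and $u$ is the divergence of a field $\mathcal O(h^2G^3)$, then $u\nabla U\equiv0$.

Replacing $B_y$ by $g(y)$ changes $J$ by $\mathcal O(h^2)$. Now expand $m_0$ in powers of $thg(y)$.

- The fourth-order remainder is $\mathcal O(h^2G^5)$.
- The third-order term has the form $h^3\partial^2M_0[\partial(\rho g^{\otimes4})]$, which is $\mathcal O(h^2G^5)$.
- The second-order term is a derivative of $h^2M_0[\partial(\rho g^{\otimes3})]$, which is $\mathcal O(h^2G^4)$.

Therefore $J\equiv M_0[\rho g]+\frac h2\partial_kM_0[\rho g_kg]$.

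Put $q=\nabla\cdot(\rho g)$ and $\psi=M_2q$. Both are $\mathcal O(G^2)$. Define

$$\rho_1=hM_1q,\qquad\rho_2=\tfrac{h^2}2\partial_k\partial_lM_1[\rho g_kg_l],\qquad\rho_3=h^2\nabla\cdot(\psi g).$$

Then $\rho_1=\mathcal O(hG^2)$. The functions $\rho_2$ and $\rho_3$ are $\mathcal O(h^{3/2}G^3)$, and (∗) applies to both.

For every field $F$, the field $\Delta F-\nabla(\nabla\cdot F)$ is divergence-free. Also $\frac h2q=\rho_1-h^2\Delta\psi$. Hence

$$\begin{aligned}J&\equiv\rho g+\tfrac h2\partial_k(\rho g_kg)+\nabla(\rho_1+\rho_2)\\&=\rho\nabla U+\tfrac h2qg+\nabla(\rho_1+\rho_2)\\&\equiv(\rho+\rho_1)\nabla U+\nabla(\rho_1+\rho_2)-h^2g\Delta\psi.\end{aligned} \tag{8}$$

Since $g\Delta\psi=\Delta(\psi g)-\partial_k(\psi\,\partial_kg)-\partial_k\psi\,\partial_kg$ and $\partial_kg=\nabla g_k$,

$$h^2g\Delta\psi\equiv\nabla\rho_3-h^2\partial_k\psi\,\nabla g_k. \tag{9}$$

The last term can be of order $h^{3/2}$, but a symmetry removes it. Write $q=\rho\Delta V+g\cdot\nabla\rho$. By (7) and the bound on $\nabla m_2$,

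$$\partial_k\psi=\rho\,\Delta M_2g_k+\mathcal O(G^3).$$

Fix $u=g_k$, and set

$$u_z(x)=u(x+z)-u(x),\qquad F_z(x)=u_z(x)\,[\nabla u(x)+\nabla u(x+z)].$$

Then $h\Delta M_2u=\int m_1(z)u_z\,dz$ and $u_z\nabla u=\frac12F_z-\frac14\nabla(u_z^2)$. The kernel $m_1$ is even and $F_{-z}(x)=-F_z(x-z)$. Consequently

$$(h\Delta M_2u)\nabla u=\frac14\,\partial_l\!\int m_1(z)z_l\int_0^1F_z(x-tz)\,dt\,dz-\frac14\,\nabla\!\int m_1(z)u_z^2\,dz.$$

Both integrals are $O(h)$, because $u$ is 1-Lipschitz. Multiplying by $h\rho$ and using (7), we conclude that $h^2\partial_k\psi\,\nabla g_k\equiv0$.

Let $\rho'=\rho+\rho_1+\rho_2-\rho_3$. Equations (4), (8), (9) and the rule (∗) give

$$\nabla\cdot\left(\nabla\rho'+\rho'\nabla U+\mathcal O(h^2G^5)\right)+\partial_k\partial_lA_{kl}=0,$$

where $A=\mathcal O(h^2G^4)$. The explicit terms above also satisfy $|\nabla A|\le h^{-C}\rho$.

To remove $A$, take a smooth partition of unity $\{\chi_i\}$ at the local scale $c/G$, with bounded overlap. Let $\mathcal N_i$ and $\phi_i$ be the corresponding kernels, and put

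$$\rho_4=\sum_i\partial_k\partial_l\mathcal N_i*(\chi_iA_{kl}).$$

By (6), $\rho_4=\mathcal O(h^2G^4)$. Moreover,

$$\partial_k\partial_lA_{kl}=\Delta\rho_4+\partial_k\sum_i\partial_l\phi_i*(\chi_iA_{kl}),$$

and the last sum is $\mathcal O(h^2G^5)$. Thus $\tilde\rho=\rho'+\rho_4$ is smooth and positive, and

$$\nabla\cdot(\nabla\tilde\rho+\tilde\rho\nabla U+\tilde\rho\,b)=0,\qquad|b|\le C\ell^Ch^2G^5,\qquad|\tilde\rho/\rho-1|\le C\ell^ChG^2. \tag{10}$$

### 4.3 Balancing the flux across level sets

Put $w=\log\tilde\rho+U$, so that $\tilde\rho(\nabla w+b)$ is divergence-free. Let $t$ be a regular value of $w$, and let $\Sigma_t=\{w=t\}$. The net flux across $\Sigma_t$ is zero, and $\tilde\rho=e^{t-U}$ on $\Sigma_t$. The factor $e^t$ cancels. Since $|U-V|\le1$,

$$\int_{\Sigma_t}e^{-V}|\nabla w|\le C\int_{\Sigma_t}e^{-V}|b|. \tag{11}$$

So $w$ crosses almost every level slowly somewhere. We will show that any one neighborhood can account for only a short range of levels.

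For each point $x$, define a neighborhood $Q_x$ as follows, with $c$ small. If $|g(x)|\le1$, take the ball of radius $2cG(x)$. Otherwise, choose coordinates centered at $x$ with $g(x)$ along the first axis. The map

$$y\mapsto\left(\frac{V(y)-V(x)}{|g(x)|},\,y_2,\dots,y_d\right)$$

has derivative within $1/2$ of the identity for $|y|\le4cG(x)$. Let $Q_x$ be the preimage of the ball of radius $2cG(x)$. In both cases $Q_x$ lies between the balls of radii $cG(x)$ and $4cG(x)$.

Because $G$ is Lipschitz, a maximal packing argument yields a cover by sets $Q_i=Q_{x_i}$ with bounded overlap. With $G_i=G(x_i)$, comparing volumes gives

$$\sum_iG_i^d\le CR^d. \tag{12}$$

Let $\mu_i$ be $e^{-V}dx$ restricted to $Q_i$ and normalized. Up to a bi-Lipschitz map and a bounded density factor, $\mu_i$ is log-concave on a ball of radius $2cG_i$. Its density varies by a factor at most $e^{CG_i^2}$.

For a log-concave probability measure supported in a ball of radius $r$, Bobkov's inequality [1] states that a set of measure $m$ has boundary measure at least

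$$\frac1{2r}\left(m\log\frac1m+(1-m)\log\frac1{1-m}\right).$$

Combine this with the Euclidean relative isoperimetric inequality in a ball. With $\bar m=\min\{m,1-m\}$, the boundary measure under $\mu_i$ is at least

$$I_i(m)=c\max\left\{G_i^{-1}\bar m\log(1/\bar m),\ e^{-CG_i^2}\bar m^{1-1/d}\right\}.$$

Using the first bound for $\bar m\ge e^{-dCG_i^2}$ and the second below that value,

$$\int_0^1\frac{dm}{I_i(m)}\le CG_i\log(2G_i). \tag{13}$$

Let $b_i=\sup_{Q_i}|b|$. Let $\nu_{i,t}$ be surface measure on $\Sigma_t\cap Q_i$ weighted by the density of $\mu_i$, and let $P_i(t)$ be its total mass. By Sard's theorem, (11) and bounded overlap, almost every $t$ in the range of $w$ lies in one of the sets

$$S_i=\left\{t:\ P_i(t)>0,\ \int|\nabla w|\,d\nu_{i,t}\le Cb_iP_i(t)\right\}.$$

Put $m(t)=\mu_i(w>t)$. For almost every $t\in S_i$, the coarea formula and Cauchy-Schwarz give

$$-m'(t)\ge\int\frac{d\nu_{i,t}}{|\nabla w|}\ge\frac{P_i(t)}{Cb_i}\ge\frac{I_i(m(t))}{Cb_i}.$$

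By (13), $S_i$ has length at most $Cb_iG_i\log(2G_i)$. The range of $w$ is an interval, so (10) and (12) imply

$$\max w-\min w\le C\ell^Ch^2\sum_iG_i^6\le C\ell^Ch^2R^{\bar d}.$$

Finally, $\log\rho+V$ differs from $w$ by at most $C\ell^ChR^2$. The log-ratio of two continuous positive probability densities on the torus vanishes somewhere. Returning to the original units, we have proved the following.

**Theorem 1.** *Assume A1 and A2, and fix $\gamma>0$. There are $C,T_0>0$, depending only on $d,\Lambda,\gamma$, with the following property. If $T\le T_0$, $a\le T^{1+\gamma}$ and $\eta\le a^2\sqrt T$, then the stationary density $\rho$ of the frozen chain satisfies*

$$\sup_x\left|\log\frac{\rho(x)}{\pi_T(x)}\right|\le C\log^C(1/a)\left(\frac aT+\frac{a^2}{T^{\bar d/2}}\right).$$

*In particular, if $a\asymp T^p$ with $p>\bar d/4$, then $\rho/\pi_T\to1$ as $T\to0$, uniformly in $x$ and $f$.*

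### 4.4 Annealing

Now assume A3 with $p>(\bar d-2)/4$. Then $p>1$, and Theorem 1 shows that in epoch $j$, at temperature $T$, the stationary density is

$$\rho_j(x)=\exp\left(-\frac{f(x)-f^*+o(1)}T\right) \tag{14}$$

uniformly in $x$. It remains to show that each epoch is long enough. We adapt the path argument of [7].

Divide the torus into cubes of side comparable to $\sqrt{aT}$. Their number is polynomial in $1/T$. For cubes $Q,Q'$, let $\mathcal D(Q,Q')$ be the average of $(\varphi(x)-\varphi(y))^2$ over $Q\times Q'$.

Since $a\le T$, the transition law $\mathcal P(x,\cdot)$ from $x\in Q$ dominates a constant multiple of the uniform law on $Q$ and the cubes touching it. Therefore

$$\mathrm{Var}_{\rho_j}\varphi-\mathrm{Var}_{\rho_j}\mathcal P\varphi=\int\mathrm{Var}_{\mathcal P(x,\cdot)}(\varphi)\,\rho_j(x)\,dx\ge c\sum_{Q\sim Q'}\rho_j(Q)\,\mathcal D(Q,Q'), \tag{15}$$

where $Q\sim Q'$ means equal or touching.

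Any two cubes, containing $x$ and $y$, can be joined by a chain of polynomially many touching cubes on which $f\le f(x)+f(y)-f^*+H^*+o(1)$. By (14), every point $z$ of this chain satisfies

$$\rho_j(x)\rho_j(y)\le e^{(H^*+o(1))/T}\rho_j(z).$$

Choose a uniform point in each cube of the chain, apply Cauchy-Schwarz to the increments of $\varphi$, and sum over pairs of cubes. This bounds $\mathrm{Var}_{\rho_j}\varphi$ by $e^{(H^*+o(1))/T}$ times the right side of (15). So each step contracts the variance by a factor $1-e^{-(H^*+o(1))/T}$.

An epoch has $e^{(H+o(1))/T}$ steps. The one-step density is at most $e^{C/T}\rho_j$, so the first and last steps turn the $L^2$ estimate into a uniform one. If $H>H^*$, the density at the end of epoch $j$ is therefore $(1+o(1))\rho_j$, uniformly.

By (14), its ratio to $\rho_{j+1}$ is $e^{o(1/T)}$. Stationarity preserves upper and lower bounds on this ratio throughout epoch $j+1$. This proves the convergence theorem.

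**Theorem 2.** *Assume A1–A3, with $H>H^*$ and $p>\max\{1,(d-2)/4\}$. From any starting point, the density of $X^{(n)}$ at $x$ is $n^{-(f(x)-f^*)/H+o(1)}$, uniformly in $x$. In particular, for $0<\delta<\max f-f^*$,*

$$P\left[f(X^{(n)})>f^*+\delta\right]=n^{-\delta/H+o(1)}.$$

## 5 Counterexamples

In this section $d\ge3$, $a\asymp T^p$, $\eta=o(a^2\sqrt T)$ and $T\to0$. We build a long channel in which discretization pushes the iterates in one direction.

### 5.1 Long curves

Fix a non-integer $k\in(2,d)$ and put $\theta=2^{-d/k}<1/2$. Consider the Cantor construction on $[0,1]$ that keeps the two end subintervals of relative length $\theta$. Its $d$-fold product has $2^{dl}$ cubes of side $\theta^l$ at level $l$.

Order these cubes as Hilbert's curve [2] orders the dyadic cubes. The orders are nested, and consecutive cubes are neighbors along an axis. The first cube contains $0$ and the last contains $e_1$. Let $\Pi_l$ be the polygon through the centers of the level-$l$ cubes. It has three properties.

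- Its length is comparable to $(2^d\theta)^l=\theta^{l(1-k)}$. Each edge has length at least $\theta^l$. For each $m\le l$, fewer than $2^{dm}$ edges join different children of a level-$(m-1)$ cube, and these have length at most $\theta^{m-1}$.
- Edges without a common vertex are at least $\theta^l$ apart, since they belong to a rectangular grid with at least that spacing.
- For $l'>l$, the polygons $\Pi_l$ and $\Pi_{l'}$ are at least $(\frac12-\theta)\theta^l$ apart. Since $d\ge3$, any two of their edges have a fixed coordinate in common. Its two values are midpoints of intervals of levels $l$ and $l'$.

### 5.2 A ratchet

Use the units of (3), with $R=\sqrt{\lambda/T}$ and $h=\lambda a\asymp R^{-2p}$. The constant $\lambda$ is taken small, so that $h$ is small even when $p=0$. The rescaled error $\epsilon$ has scale $o(h^2)$. In this section, $\ell=\log R$.

Fix a small $\beta>0$, and choose $l$ so that $r=R\theta^l\asymp R^\beta$. Magnify $\Pi_l$ by $R$ and round its corners at a small multiple of the scale $r$. The result is a smooth curve with arclength $s\in[0,S]$, where

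$$S\asymp R^{k-\beta(k-1)}.$$

A parallel normal frame gives coordinates $(s,y)$ for $|y|\le cr$, with metric $(1-\kappa(s)\cdot y)^2ds^2+|dy|^2$. The curvature vector $\kappa$ and its derivatives are $O(1/r)$. Define

$$u(s)=\sin s+\tfrac12\sin2s,\qquad U=u(s)+\tfrac12|y|^2-\log(1-\kappa\cdot y),\qquad\Psi=\chi\left(U-\tfrac h4|\nabla U|^2\right).$$

The cutoff $\chi$ varies at scale $\ell$. It equals one for $|y|\le2\ell$ and $\ell\le s\le S-\ell$, and is supported in $|y|<3\ell$, $0<s<S$. Then $|\Psi|\le C\ell^2$ and $\|\nabla^2\Psi\|\le C$.

The *core* is the set where $|y|\le\ell$ and $10\ell\le s\le S-10\ell$. We consider potentials $V$ such that

$$|\nabla V-\nabla\Psi|=o(h^2)\quad\text{on the core.} \tag{16}$$

Let $A=-\nabla U\cdot\nabla$ and $\mathcal L=A+\Delta$. The logarithmic term in $U$ is chosen so that, for functions of $s$ alone,

$$\mathcal L\varphi=(1-\kappa\cdot y)^{-2}(\varphi''-u'\varphi').$$

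Thus $Y=\int_0^se^{u}$ satisfies $\mathcal LY=0$ exactly, even in the bends. For a periodic function $Y_1(s)$ to be chosen, put $\hat Y=Y-\frac h2\Delta Y+h^2Y_1$.

Ignore $\epsilon$ and $\nabla V-\nabla\Psi$ for the moment. The expected change of $\hat Y$ in one step from $x$ is

$$\Phi(h,x)=E\,\hat Y\!\left(x-h\nabla U+\tfrac{h^2}2\nabla^2U\nabla U+\sqrt{2h}\,\zeta\right)-\hat Y(x).$$

To make this expectation well defined, note that within distance $2\ell$ of $x$, the coordinate $s$ differs from an affine function by a term whose derivatives are all $O(\ell^C/r)$. Cut this term off beyond distance $\ell$. The change affects only steps of probability $O(e^{-c\ell^2})$.

The deterministic part of the step is the second-order Taylor polynomial of the gradient flow of $U$. Through order $h^3$, the transition operator is therefore $e^{hA}e^{h\Delta}-\frac{h^3}6(A^3x)\cdot\nabla$. Since $AY=-\Delta Y$, the coefficients of $1$, $h$ and $h^2$ in $\Phi$ vanish. The coefficient of $h^3$ is

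$$\tfrac1{12}(A^2-\Delta^2)\Delta Y-\tfrac16(A^3x)\cdot\nabla Y+\mathcal LY_1. \tag{17}$$

For a straight channel, the computation is one-dimensional. Let $\langle\cdot\rangle$ denote the average over a period, and let $I=\langle u'(u'')^2\rangle=3/4$. Since $\langle e^{-u}\mathcal L\varphi\rangle=0$ for periodic $\varphi$,

$$\langle e^{-u}(A^2-\Delta^2)Y''\rangle=\langle e^{-u}A\mathcal LY''\rangle=\left\langle(u''-u'^2)(u''+u'^2)'\right\rangle=4I.$$

Also

$$\langle e^{-u}(A^3s)Y'\rangle=-\langle u'(u'u'')'\rangle=I.$$

The average of (17) against $e^{-u}$ is thus $I/3-I/6=1/8$. We can therefore choose a periodic $Y_1$ that makes (17) equal to the constant $v=1/(8\langle e^{-u}\rangle)>0$. For the straight channel, $\Phi=vh^3+O(h^4)$.

For the curved channel, $\partial_h^3\Phi$ differs from its straight value by $O(\ell^C/r)$, uniformly for small $h$. The first three Taylor coefficients vanish in both cases. Hence $\Phi=h^3(v+O(h)+o(1))$. Because $\hat Y$ is uniformly Lipschitz, restoring $\epsilon$ and (16) adds only $o(h^3)$. So in the core, the drift of $\hat Y$ lies between $vh^3/2$ and $2vh^3$.

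Now run the chain for polynomially many steps in $R$. With probability $1-o(1)$, no step has $|\zeta|>\ell$ or $|\epsilon|>\ell$. The remaining steps from the core satisfy

$$|y'|^2\le(1-h)|y|^2+2\sqrt{2h}\,y\cdot\zeta+Ch(1+|\zeta|^2+|\epsilon|^2),$$

where $y$ is viewed as a normal vector. For small $c$, the expectation of $e^{c|y|^2}$ therefore increases by at most a constant per step. Starting from $|y|\le\ell/2$, the chain reaches $|y|>\ell$ with probability $o(1)$.

The increments of $\hat Y$ are $O(\sqrt h\,\ell)$. By Azuma's inequality, its martingale part is $O(\ell^2\sqrt{hn})$ at all these times, with probability $1-o(1)$. Finally, $\hat Y=\langle e^u\rangle s+O(1)$. We have shown the following.

**Lemma.** *Suppose that (16) holds and that the chain starts in the core with $|y|\le\ell/2$. Fix any polynomial time horizon. With probability $1-o(1)$, up to that horizon or until $s$ leaves $[10\ell,S-10\ell]$, we have $|y|\le\ell$ and*

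$$ch^3n-C\ell^4h^{-2}\le s_n-s_0\le Ch^3n+C\ell^4h^{-2}.$$

We also need a simple bound on stationary probabilities. Suppose that, from every point of a set $\mathcal A$, the chain avoids $\mathcal A$ at all times in $[N_1,N_2]$ with probability at least $q$. Then

$$\rho(\mathcal A)\le\frac{N_1}{qN_2}. \tag{18}$$

Indeed, consider the events "in $\mathcal A$ at time $n$, and outside $\mathcal A$ during $[n+N_1,n+N_2]$". They are disjoint as $n$ runs over the multiples of $N_1$ in $[0,N_2]$.

### 5.3 Failure of sampling

Let $p<d/4$, and choose $k,\beta$ with $k-\beta(k-1)>4p$. Then $Sh^2$ grows as a power of $R$. Take

$$V=\Psi+\chi\,\ell^2\left((2s/S-1)^2-1\right).$$

Its Hessian is bounded, and (16) holds. The minimum of $V$ is $-\ell^2+O(1)$, whereas $V\ge-C$ wherever $\chi<1$. The Gibbs law therefore concentrates on

$$\mathcal A=\{|y|\le\ell/2,\ |s-S/2|\le S/\sqrt\ell\}.$$

By the Lemma, (18) applies with $q=1/2$, $N_1\asymp S/(h^3\sqrt\ell)$ and $N_2\asymp S/h^3$. Hence $\rho(\mathcal A)\to0$. In the original units, the gradient is $C\lambda$-Lipschitz, and $\lambda$ can be made as small as we wish.

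**Theorem 3.** *Let $d\ge3$, $\Lambda>0$ and $a\asymp T^p$ with $0\le p<d/4$. There are objectives $f_T$ satisfying A1 with the following property. For any errors satisfying A2 with $\eta=o(a^2\sqrt T)$, the total variation distance between the stationary law and the Gibbs law tends to one as $T\to0$.*

### 5.4 Failure of annealing

Let $p<(d-2)/4$, and choose $k,\beta$ with

$$k-2-\beta(k-1)>4p. \tag{19}$$

We construct a single objective on which ratchets lift the iterates from the global minimum to the rim of a higher well.

*A Whitney function.* Give the $i$th edge of $\Pi_l$ the height $i2^{-dl}$. For $m\le l$, each edge lies in the convex hull of two consecutive level-$m$ cubes. Two such hulls at distance less than $c\theta^m$ have a cube in common, as one checks coordinate by coordinate. So any two points on polygons of level at least $m$, at distance less than $c\theta^m$, have heights differing by at most $3\cdot2^{-dm}=3\theta^{km}$.

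Let $F$ be the set of limit points of the polygons as $l\to\infty$. The heights define a function $\omega$ on $F$ with

$$|\omega(x)-\omega(x')|\le C|x-x'|^k. \tag{20}$$

This function vanishes only at $0$, and $\omega(e_1)=1$. Every point of $\Pi_l$ is within $C\theta^l$ of $F$, since all finer polygons cross the same gaps.

Let $\mathcal B$ be the closed unit ball centered at $e_1+(1,-1,\dots,-1)/\sqrt d$. Points $x$ of the unit cube satisfy $\mathrm{dist}(x,\mathcal B)\ge c|x-e_1|$. So (20) persists if we set $\omega=1$ on $\mathcal B$.

Whitney's extension theorem [17, Chapter VI] extends $\omega$ to a function of Hölder class $C^k$ whose derivatives of orders $1,\dots,\lfloor k\rfloor$ vanish on $F\cup\mathcal B$. We modify it in three ways.

1. Add a large multiple of the $k$th power of the regularized distance [17] to $F\cup\mathcal B$. The function is now positive except at $0$.
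2. Inside $\mathcal B$, subtract a smooth radial bump of height $1/2$. Take it strictly decreasing in the radius, with nonzero gradient away from the center and boundary, and quadratic near the center.
3. Make the function a positive constant far away and periodize it. A fixed dilation, which we suppress, places it on the unit torus.

The resulting $C^2$ function $W$ satisfies $|\nabla W(x)|\le C\,\mathrm{dist}(x,F)^{k-1}$.

*The objective.* Select a sequence of epochs whose levels $l$ are distinct, and put

$$f(x)=\lambda\Big(W(x)+\sum_jR_j^{-2}\Psi_j(R_jx)\Big),$$

with the sum over the selected epochs. The summands have disjoint supports, which miss $0$ and $\mathcal B$. Hence A1 holds with $\Lambda\le C\lambda$. For small $\lambda$, we have $H^*\le\max f-f^*<H$.

In a selected epoch, the rescaled gradient of $W$ on the core is $O(R(r/R)^{k-1})$. By (19), this is $o(h^2)$, so (16) holds. Also $S/R\gg\ell^4h^{-2}$.

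Start the chain on the curve at $s=S/R$. This point tends to $0$ in the original units, because the first cube of any fixed level contains a fixed fraction of the curve. By the Lemma, with probability $1-o(1)$ the chain comes within $o(1)$ of $e_1$ in polynomially many steps.

*Changing the starting point.* Return to the original units, and let $N=\lceil1/(a\Lambda)\rceil$. Add $(1-n/N)(x-x')$ to the $n$th iterate of a chain started at $x'$. This produces a trajectory from $x$ whose Gaussian inputs have been shifted. Summing the squared shifts gives

$$\mathrm{KL}\left(\mathcal P^N(x',\cdot)\,\|\,\mathcal P^N(x,\cdot)\right)\le C\Lambda|x-x'|^2/T+1. \tag{21}$$

Consider an event determined by the iterates from time $N$ on. If it has probability at least $1/2$ from $x'$, then by (21) it has probability at least $c\exp(-C\Lambda|x-x'|^2/T)$ from $x$.

*The higher well.* From any fixed interior point of $\mathcal B$, the chain follows deterministic gradient descent to a small neighborhood of the center, with probability $1-o(1)$. This takes $O(1/a)$ steps. There the recursion is a linear contraction with sub-Gaussian fluctuations of scale $O(\sqrt T)$. So, with probability $1-o(1)$, the chain stays in $\mathcal B$ for $e^{b/T}$ steps. The constant $b>0$ does not depend on the starting point.

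Let $\mathcal A$ be the ball of small radius $\delta_0$ about $0$. Use (21) once to pass from $\mathcal A$ to the start of the ratchet, whose traversal takes more than $N$ steps. Use it again to pass from the end of the ratchet to a point at depth $\delta_0$ in $\mathcal B$. Then (18) applies with

$$N_1\le T^{-C},\qquad N_2=e^{b/T},\qquad q=c\exp(-C\Lambda\delta_0^2/T).$$

Fixing $\delta_0$ small gives $\rho_j(\mathcal A)\to0$ along the selected epochs.

By (21), any two $N$-step transition laws overlap by at least $ce^{-C\Lambda/T}$. For small $\lambda$, we have $C\Lambda<H$. The law at the end of each epoch is then within $o(1)$ of $\rho_j$ in total variation.

Finally, $f^*\le f(0)=0$. If the first selected epoch is late enough, $f$ is bounded below by a positive constant outside $\mathcal A$. This completes the proof of our last result.

**Theorem 4.** *Let $d\ge3$, and let the schedule satisfy A3 with $0\le p<(d-2)/4$. There are an objective $f$ with Lipschitz gradient and $H^*<H$, and a number $\delta>0$, such that for every starting point and all errors satisfying A2,*

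$$\liminf_{n\to\infty}P\left[f(X^{(n)})\le f^*+\delta\right]=0.$$

## 6 Summary

We studied the Kiefer-Wolfowitz iteration at the sampling rate where its noise acts as an annealing temperature. The setting was an objective with Lipschitz gradient on a torus, with isotropic Gaussian noise and small gradient errors.

In dimension three or more, a fixed stepsize does not guarantee global convergence. A stepsize that decreases as a large enough power of $\log n$ does, provided $H>H^*$, and the error probability is then $n^{-\delta/H+o(1)}$ after $n^{1+o(1)}$ simulation runs. For $d\ge6$, the critical stepsize is $T^{(d-2)/4+o(1)}$ for optimization and $T^{d/4+o(1)}$ for sampling. We have not determined the critical exponents for $d\le5$, nor the behavior exactly at the critical exponents.
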